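# Every Rate Matrix Wins on Some Data: ELBO Separations for Few-Step Discrete Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete diffusion models usually corrupt tokens with a rate matrix chosen in advance. The Discrete Markov Bridge of Li et al. learns the matrix instead. We prove that this choice can change the number of denoising steps by a nearly linear factor. We study the gap in the $K$-step evidence lower bound (ELBO) for a fixed vocabulary, long sequences of length $d$, tokenwise noise, and reverse steps that factorize over positions.

First, on three or more letters, we construct data on which one of the triangular matrices of Li et al. makes the gap arbitrarily small with **one** call to a polynomial-size denoiser. On the same data, uniform diffusion with any preset schedule and masked diffusion with any adaptive unmasking order have gap $\Omega(d/K)$. This holds for $K$ up to order $d/\log d$, however large their networks are.

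Second, for **every** nonzero rate matrix $Q$, we construct data on which $Q$ has one-step gap $O(\sqrt{d\log d})$ with an unrestricted denoiser. Every closed cone of rate matrices that omits $Q$ has gap $\Omega(d/K)$ on these data, for preset schedules and the same range of $K$.

The data are built from random codes. Both results follow from a rigidity theorem that covers all adaptive tokenwise forward processes with finite latent alphabets.

## 1 Introduction

A generative model for a distribution $\mu$ on sequences should assign high likelihood to data and produce samples with few network calls. Discrete diffusion [2, 3, 4] pursues both aims by updating many positions at once. The positions in one update are drawn independently, and the dependence lost in this way appears as a gap in the ELBO. The size of the gap depends on the forward process, which is usually masking or uniform replacement.

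Li et al. [1] argue that fixing the forward process is too restrictive. Their Discrete Markov Bridge (DMB) learns a triangular rate matrix together with a factorized latent distribution. They prove that this family can connect one-token distributions, and they report a modest gain on Text8. This leaves two questions. How large can the gain from learning the matrix be? Is some small family of matrices enough to obtain it?

We answer both for the few-step ELBO. A triangular matrix can do in one step what masking cannot do in fewer than order $d/\log d$ steps. Masking is exact with $d$ steps, so this is the largest possible advantage over it, up to the logarithm. On the other hand, no proper closed cone of matrices is enough, including the triangular one. Each matrix outside the cone beats it by a polynomial factor on some data.

Our contributions are the following.

- **One Step Against Nearly Linearly Many (Section 4.1):** We separate a DMB matrix from adaptive masking and from every fixed matrix with a unique stationary distribution. For deterministic unmasking rules, the lower bound also holds for the samples in total variation.
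- **Necessity of the Whole Design Space (Section 4.2):** For every nonzero rate matrix there are data on which it is, up to scaling, the only fixed matrix whose per-token gap vanishes in a bounded number of preset steps.
- **Rigidity (Section 4.3):** For any nontrivial token channel $W$, we construct data on which $W$ gives a good one-step model. Every tokenwise process that beats the rate $d/K$ on these data, with $K$ up to order $d/\log d$, must be likely to pass through a state that resembles an output of $W$.

## 2 Preliminaries and Related Works

### 2.1 Rate Matrices and Channels

The vocabulary $[n]=\{1,\dots,n\}$ is fixed, $n\ge2$, and $d\to\infty$. Constants may depend on $n$ and on other objects fixed before $d$. Logarithms are natural. Let $\mathcal P$ be the simplex of distributions on $[n]$, with vertices $e_x$, uniform element $u$, and total variation distance $\operatorname{dist}$. Write $\nu=u^{\otimes d}$.

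A *rate matrix* is an $n\times n$ matrix with nonnegative off-diagonal entries and zero row sums. A *cone* of rate matrices is a set closed under multiplication by nonnegative scalars. Up to a permutation of the vocabulary, the DMB matrices [1] have off-diagonal entries

$$
(Q_\alpha)_{xy}=\alpha_{y-1}\quad(y>x),\qquad (Q_\alpha)_{xy}=0\quad(y<x),
$$

where $\alpha_1,\dots,\alpha_{n-1}\ge0$. They form a closed cone.

A *channel* $W$ is a stochastic matrix with $n$ rows and finitely many columns. Normalizing a nonzero column $y$ gives $\operatorname{post}_W(y)\in\mathcal P$, the posterior of a uniform input given the output $y$. Let $\mathcal A_W$ be the set of these posteriors. We call $W$ *nontrivial* if $\mathcal A_W$ contains a point other than $u$ and a point that is not a vertex. Such a channel keeps some information and loses some.

### 2.2 Related Works

**Learned Forward Processes.** Structured corruption matrices go back to Austin et al. [2]. Shi et al. [5] learn masking rates that depend on the token's value, and the matrix in Theorem 4.1 can be viewed as an extreme case of that idea. Bartosh et al. [6] learn a non-Markovian forward process so that factorized reverse steps become accurate in few steps. Their motivation is the closest to ours. We know of no earlier proof of a separation like Theorem 4.1 or Theorem 4.2.

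**Factorization Error.** Li and Cai [7], Lavenant and Zanella [8], and Chen, Cong and Li [9] bound the error of masked diffusion and study its schedule. Dmitriev, Huang and Wei [10] prove a linear lower bound on the number of steps that $\tau$-leaping with uniform noise needs for small path divergence. Anari, Gao and Rubinstein [11] prove lower bounds for parallel sampling from conditional marginals.

The closest separation is that of Chen and Wang [12]. For random codebooks, they exhibit an approximate masked oracle that forces $\widetilde\Omega(d)$ queries, in contrast to uniform and Gaussian diffusion. We share their use of random codes and of the narrow window in which a codeword becomes identifiable. Their bound concerns algorithms that access the target through an oracle. Ours concerns the ELBO, lets the model know the target completely, and distinguishes all rate matrices from one another.

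**Information Theory.** Describing a channel by its posteriors is due to Blackwell [13]. Comparing channels through auxiliary inputs is due to Körner and Marton [14]. Our uniform estimate is a form of soft covering [15, 16]. The product structure in Section 3.3 is the rectangle property of communication protocols [17].

## 3 Few-Step Markov Bridges

### 3.1 Forward Processes

Let $X\sim\mu$ on $[n]^d$. We list the latents $Y_1,\dots,Y_K$ in the order of generation, so $Y_1$ is the noisiest, and we set $Y_{K+1}=X$. A *$K$-step tokenwise process* has the form

$$
f(y_1,\dots,y_K\mid x)=\prod_{k=1}^K\prod_{i=1}^d f_{k,i}(y_{k,i}\mid x_i,y_{<k}). \tag{1}
$$

The latent alphabets are arbitrary finite sets. Each kernel may depend on $\mu$ and on the entire history $y_{<k}$. We also allow a random seed, independent of $X$ and shared with the reverse model. Two cases are of particular interest.

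- In a *diffusion over a cone* $\mathcal Q$, position $i$ runs independently with a matrix $Q_i\in\mathcal Q$. It is observed at preset times $t_{1,i}\ge\dots\ge t_{K,i}\ge0$. The matrices and times may be chosen with knowledge of $\mu$.
- In a *masked diffusion*, a planner uses the seed and the tokens revealed so far to choose the next positions to reveal. The reverse model follows the same planner and keeps the revealed tokens. This includes random-order, blockwise and confidence-based orders.

### 3.2 Reverse Models and the ELBO

A *reverse model* is any distribution of the form

$$
q(y_1,\dots,y_{K+1})=\prod_{k=1}^{K+1}\prod_{i=1}^d q_{k,i}(y_{k,i}\mid y_{<k}).
$$

It consists of a factorized prior, as in DMB, followed by $K$ factorized denoising steps. Let $P$ be the law of $(Y_1,\dots,Y_{K+1})$ under $\mu$ and $f$. The negative ELBO is

$$
\mathbb E_P\log\frac{f(Y_1,\dots,Y_K\mid X)}{q(Y_1,\dots,Y_K,X)}=H(\mu)+D_{KL}(P\,\|\,q).
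$$

We call $D_{KL}(P\|q)$ the *gap*. It is measured over the whole sequence.

### 3.3 Beliefs

Let $P^0$ be the law of the same forward process when $X\sim\nu$. By (1), the law of $X$ under $P^0$ given $y_{\le k}$ is a product, with factors

$$
\pi_i(x)\ \propto\ \prod_{j\le k}f_{j,i}(y_{j,i}\mid x,y_{<j}).
$$

We call $\pi=\pi(y_{\le k})\in\mathcal P^d$ the *belief*. It starts at $(u,\dots,u)$ and ends at $(e_{x_1},\dots,e_{x_d})$, which we identify with $x$. Under $P^0$, given the history, the coordinates of the next latent are independent, and each updates only its own factor of the belief.

For a channel $W$, put

$$
D_W(\pi)=\frac1d\sum_{i=1}^d\operatorname{dist}(\pi_i,\mathcal A_W).
$$

Let $\mathrm{Avoid}_\delta$ be the event that $D_W(\pi(Y_{\le k}))\ge\delta$ for every $1\le k\le K$.

## 4 Theoretical Foundations

### 4.1 The Advantage of a Triangular Matrix

**Theorem 4.1 (One step against $d/\log d$).** *Let $n\ge3$ and $\alpha=(1,0,\dots,0)$. There are distributions $\mu_d$ on $[n]^d$ with the following properties.*

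*(a) For all large $d$ and every $T>0$, the one-step diffusion with channel $e^{TQ_\alpha}$ has a reverse model with gap at most $de^{-T}$. Its denoiser is a circuit of size polynomial in $d$ that selects one of at most $2n$ fixed distributions for each position.*

*(b) There is $c>0$ such that, for all large $d$ and $1\le K\le cd/\log d$, every $K$-step masked diffusion has gap at least $cd/K$. If it uses no seed, so that its planner is deterministic, its output is at total variation distance at least $4/5$ from $\mu_d$.*

*(c) Let $Q'$ be a rate matrix with a positive entry outside positions $(1,2)$ and $(2,1)$. There is $c=c(Q')>0$ such that, for all large $d$ and $1\le K\le cd/\log d$, every $K$-step diffusion over $\{tQ':t\ge0\}$ has gap at least $cd/K$, for every reverse model.*

Part (c) covers every matrix with a unique stationary distribution, in particular uniform noise.

The matrix in (a) merges letters 1 and 2 and leaves the other letters unchanged. Under $\mu_d$ the merged sequence has independent positions, and a hash of it specifies a product distribution for the missing information. The competing processes reveal part of that information before the merged sequence is known. They then face a sudden change in the posterior at a time they cannot predict.

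### 4.2 Every Rate Matrix Is Needed

**Theorem 4.2 (No proper closed cone suffices).** *Let $n\ge2$ and let $Q\ne0$ be a rate matrix. There are $T,C>0$ and distributions $\mu_d$ on $[n]^d$ with the following properties.*

*(a) For all large $d$, the one-step diffusion with channel $e^{TQ}$ has a reverse model with gap at most $C\sqrt{d\log d}$.*

*(b) For every closed cone $\mathcal Q$ with $Q\notin\mathcal Q$ there is $c>0$ such that, for all large $d$ and $1\le K\le cd/\log d$, every $K$-step diffusion over $\mathcal Q$ has gap at least $cd/K$, for every reverse model. The same bound holds for masked diffusions.*

Thus these competitors need $\Omega(\sqrt{d/\log d})$ steps to match one step of $Q$. The data do not depend on the competing cone.

### 4.3 Rigidity

Both theorems rest on the following statement.

**Theorem 4.3 (Rigidity).** *For every nontrivial channel $W$ there are distributions $\mu_d$ on $[n]^d$ with the following properties.*

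*(a) The one-step process that applies $W$ at each position has a reverse model with gap $O(\sqrt{d\log d})$. If $W$ is deterministic, the gap is zero.*

*(b) For every $\delta\in(0,1]$ there is $c>0$ such that the following holds for all large $d$ and $1\le K\le cd/\log d$. For every $K$-step tokenwise process and every reverse model, there is an event $E$ with*

$$
P(E)\ge P(\mathrm{Avoid}_\delta)-\tfrac1{10},\qquad q(E)\le e^{-5cd/K}.
$$

*In particular, if $P(\mathrm{Avoid}_\delta)\ge1/2$, the gap is at least $cd/K$.*

*(c) For all large $d$ and every word $x^*\in[n]^d$, a sample of $\mu_d$ agrees with $x^*$ in at least $d/(2n)$ positions with probability at least $1-d^{-2}$.*

The distributions are random mixtures of product measures. Fix finitely many deterministic weights $w_a>0$ that sum to one. Take random functions $g_{a,i}:[n]\to[0,n]$, each with average one, and set

$$
\rho_a(x)=\nu(x)\prod_i g_{a,i}(x_i),\qquad \mu=\sum_a w_a\rho_a,
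$$

$$
\omega_a(\pi)=w_a\prod_i\langle\pi_i,g_{a,i}\rangle,\qquad Z(\pi)=\sum_a\omega_a(\pi).
$$

Let $A$ be the component from which $X$ is drawn. Summing over $x$ gives, for $\pi=\pi(y_{\le k})$,

$$
P(A=a,\ y_{\le k})=P^0(y_{\le k})\,\omega_a(\pi),\qquad P(y_{\le k})=P^0(y_{\le k})\,Z(\pi). \tag{2}
$$

Write $\mathbf E$ for expectation over the random mixture, and define the *window mass*

$$
\Xi(\delta,\Delta)=\sup_{\pi:\,D_W(\pi)\ge\delta}\ \mathbf E\sum_a\omega_a(\pi)\,\mathbf 1\{|\log\omega_a(\pi)|\le\Delta\},
$$

with $\sup\emptyset=0$. A sequence of random mixtures is *admissible for $W$* if it satisfies three conditions.

- **(M1)** The components $\rho_a$ are $d^3$-wise independent, and $\mathbf E\mu=\nu$. In particular $\mathbf EZ(\pi)=1$ for every belief $\pi$.
- **(M2)** For some $c_0\in(0,1]$, all $w_a\le e^{-c_0d}$, and $\mathbf E\,P\big(\omega_A(X)\le e^{c_0d}\big)=o(1)$.
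- **(M3)** For every $\delta\in(0,1]$ there is $C_\delta$ such that $\Xi(\delta,\Delta)\le C_\delta\Delta/d$ for all large $d$ and all $\Delta\ge\log d$.

The idea is as follows. By (M2), the weight of the true component rises from exponentially small to exponentially large. By (M3), a process that avoids $W$ is unlikely to stop near the point where this weight crosses one. The weight therefore jumps in a single step. By (M1), no factorized prediction can anticipate which component will jump.

**Lemma 4.4 (Lower bound).** *For admissible mixtures there are events of probability $1-o(1)$ such that any sequence $\mu_d$ chosen from them satisfies Theorem 4.3(b) and (c).*

**Lemma 4.5 (Deterministic channels).** *Every nontrivial deterministic channel has admissible mixtures whose one-step gap through that channel is always zero.*

**Lemma 4.6 (General channels).** *Every nontrivial channel has admissible mixtures whose one-step gap through that channel has expectation $O(\sqrt{d\log d})$.*

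The lemmas are proved in Appendices A–C, and the theorems in Appendix D.

## 5 Practical Issues

**Sharpness.** Lavenant and Zanella [8] show that unmasking in a uniformly random order, with at most $s$ tokens per round and exact conditionals, has gap at most $(s-1)\log n$. Hence $K$ masked steps always achieve gap at most $d\log n/(K+1)$. The order $d/K$ in our bounds for masking is therefore optimal. Left-to-right generation has zero gap with $K=d-1$, so the range of $K$ is optimal up to a logarithm.

**Network Size.** The denoiser in Theorem 4.1 evaluates a polynomial-size hash. Its competitors may use unlimited computation and may tune their schedules to the data. Larger networks or longer training cannot remove the separation.

**Choice of Parameterization.** Structured matrices are attractive because their exponentials are cheap. Theorem 4.1 shows that the triangular structure already allows a nearly maximal gain. Theorem 4.2, applied with $Q$ equal to the uniform matrix, shows that the same structure loses a polynomial factor on other data, even with a separate matrix at each position.

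## 6 Conclusion

For factorized few-step models, the choice of rate matrix can make the difference between one network call and nearly one call per token. Every nonzero matrix has data on which it outperforms, by a polynomial factor, each closed cone that omits it. These results give a worst-case justification for learning the forward process, and they show that restricting it to a proper closed cone always has a cost.

# Appendices

Throughout the appendices, $d$ is sufficiently large.

## A Proof of the Lower Bound

### A.1 Proof of Auxiliary Lemmas

**Lemma A.1.** *If $U_a\in[0,\beta]$ are $m$-wise independent and $\sum_a\mathbf EU_a\le M$, then $\Pr\big(\sum_aU_a>2(M+m\beta)\big)\le2^{-m}$.*

*Proof.* Expand $\mathbf E(\sum_aU_a)^m$ over ordered tuples of indices. Bound each repeated factor by $\beta$, and use independence for the first occurrences. Each place in the tuple then contributes at most $M$ from new indices and at most $m\beta$ from repeated ones. The moment is at most $(M+m\beta)^m$, and Markov's inequality finishes the proof. ∎

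A *step from a belief* $\pi$ is a product $\lambda=\bigotimes_i\lambda_i$ of finitely supported laws of pairs $(\pi_i',r_i)\in\mathcal P\times[0,\infty)$, where $\mathbb E_\lambda\pi_i'=\pi_i$ and $\mathbb E_\lambda r_i\le1$. Independence gives $\mathbb E_\lambda\omega_a(\pi')=\omega_a(\pi)$. For a condition $F$ on $(a,\pi',r)$, define

$$
\Sigma(F)=\sum_{a:\ \omega_a(\pi)\le e^{-\Delta}}\mathbb E_\lambda\big[\omega_a(\pi')\mathbf 1_F\big].
$$

**Lemma A.2.** *Assume (M1). With probability $1-o(1)$, the following hold simultaneously for all beliefs, all steps, all integers $\Delta\in[16\log d,d]$ and all $\delta\in\{1,\frac12,\dots,\frac1d\}$:*

$$
\Sigma(\text{always})\le3, \tag{3}
$$

$$
\Sigma\Big(\prod_ir_i>e^{\Delta/2}\Big)\le d^{-2}, \tag{4}
$$

$$
\Sigma\big(D_W(\pi')\ge\delta,\ |\log\omega_a(\pi')|\le\Delta\big)\le2\,\Xi(\delta/2,2\Delta)+d^{-2}. \tag{5}
$$

*Proof.* **Reducing the supports.** Fix the mixture, $\pi$, $\Delta$ and $F$. The quantity $\Sigma(F)$ is linear in each $\lambda_i$. Consider the nonnegative measures on the support of $\lambda_i$ that give the same integrals to $\pi_i'$ and $r_i$. They are probability measures, and they form a polytope defined by $n+1$ linear equations. Its vertices have at most $n+1$ atoms. We may replace each $\lambda_i$ in turn by a vertex without decreasing $\Sigma(F)$. So assume that each $\lambda_i$ has at most $n+1$ atoms.

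**Rounding.** Let $\eta=n^{-4d}$. Modify the atoms as follows.

- Round each mass down to a multiple of $\eta$, and discard atoms whose mass becomes zero.
- Move each $\pi_i'$ to a point $\hat\pi_i\in\mathcal P\cap\eta\mathbb Z^n$ within $\ell_1$-distance $n\eta$.
- Round each $r_i$ up to a multiple $\hat r_i$ of $\eta$.

Call the resulting product of subprobability measures $\hat\lambda$. A retained atom has mass at least $\eta$, so $\hat r_i\le1/\eta$ on it. Thus $\hat\lambda$ is described by $O(d)$ numbers, each with at most $\eta^{-2}+1$ values. It lies in a set of size $e^{O(d^2)}$ that does not depend on the mixture. Also $\int\hat r_i\,d\hat\lambda_i\le1+\eta$.

The discarded mass is at most $d(n+1)\eta$, and $\omega_a\le w_an^d$. Moreover,

$$
|\omega_a(\pi')-\omega_a(\hat\pi)|\le w_an^d\cdot dn\eta\le w_ae^{-2d}.
$$

The three conditions $F$ therefore imply, respectively, the following conditions $\hat F$:

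$$
\text{always};\qquad \prod_i\hat r_i>e^{\Delta/2};\qquad D_W(\hat\pi)\ge\delta/2\ \text{ and }\ |\log\omega_a(\hat\pi)|\le2\Delta.
$$

Each summand of $\Sigma(F)$ is at most $\omega_a(\pi)\le e^{-\Delta}$. Consequently,

$$
\Sigma(F)\le\sum_aU_a+2e^{-2d},\qquad U_a=\min\Big\{e^{-\Delta},\ \int\omega_a(\hat\pi)\mathbf 1_{\hat F}\,d\hat\lambda\Big\},
$$

where the sum now runs over all components.

**The union bound.** For fixed $\hat\lambda$, $\Delta$, $\delta$ and type of condition, $U_a$ depends only on $\rho_a$. Since $\mathbf EZ\equiv1$, the sum $\sum_a\mathbf EU_a$ is bounded in the three cases by

$$
M=1,\qquad M=(1+\eta)^de^{-\Delta/2},\qquad M=\Xi(\delta/2,2\Delta).
$$

By Lemma A.1, $\sum_aU_a\le2M+2d^3e^{-\Delta}$ except with probability $2^{-d^3}$. There are $e^{O(d^2)}$ cases, so all these bounds hold together with probability $1-o(1)$. Since $e^{-\Delta}\le d^{-16}$, they imply (3)–(5). ∎

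### A.2 Proof of Lemma 4.4

**Part (c).** Fix $x^*$, and let $G$ be the set of words that agree with it in fewer than $d/(2n)$ positions. Hoeffding's inequality gives $\nu(G)\le e^{-d/(2n^2)}$. Apply Lemma A.1 to $U_a=w_a\rho_a(G)\le e^{-c_0d}$. It gives $\mu(G)\le d^{-2}$ except with probability $2^{-d^3}$. Now take a union bound over the $n^d$ words.

**Part (b).** By (M2) and Markov's inequality, with probability $1-o(1)$ the mixture satisfies

$$
P\big(\omega_A(X)\le e^{c_0d}\big)=o(1).
$$

Fix a mixture with this property and with the conclusion of Lemma A.2. This choice does not depend on $\delta$.

Decrease $\delta$, if necessary, to the reciprocal of an integer. Put

$$
c_1=\min\Big\{c_0,\frac1{160\,C_{\delta/2}}\Big\},\qquad c=\frac{c_1}{80},\qquad \Delta=\Big\lfloor\frac{c_1d}K\Big\rfloor.
$$

For $1\le K\le cd/\log d$, we have $16\log d\le\Delta\le c_0d$ and $\Delta\ge c_1d/(2K)$. It suffices to treat a fixed seed, because both bounds on $E$ are preserved by averaging.

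Write $\pi^k=\pi(Y_{\le k})$, $\omega^k=\omega_A(\pi^k)$ and $Z^k=Z(\pi^k)$. Given a history of length $k\le K$, set

$$
r_i=\frac{q_{k+1,i}(Y_{k+1,i}\mid Y_{\le k})}{P^0(Y_{k+1,i}\mid Y_{\le k})},\qquad r^{k+1}=\prod_ir_i.
$$

Under $P^0$, the conditional law of the pairs $(\pi_i^{k+1},r_i)$ is a step from $\pi^k$. By (2), for any condition $F$,

$$
P(\omega^k\le e^{-\Delta},\ F)=\mathbb E_{P^0}\Sigma(F),
$$

where the right side averages over histories. Hence (4) and (5) give

$$
P\big(\omega^k\le e^{-\Delta},\ r^{k+1}>e^{\Delta/2}\big)\le d^{-2}, \tag{6}
$$

$$
P\big(\omega^k\le e^{-\Delta},\ D_W(\pi^{k+1})\ge\delta,\ |\log\omega^{k+1}|\le\Delta\big)\le\frac{4C_{\delta/2}\Delta}d+d^{-2}. \tag{7}
$$

Also, (2), (3) and $\mathbb E_{P^0}Z^k=1$ give

$$
P\big(\omega^k\le e^{-\Delta},\ Z^k>e^{\Delta/4}\big)\le3P^0(Z^k>e^{\Delta/4})\le3d^{-4}. \tag{8}
$$

Take the union of the events in (6)–(8) over $0\le k\le K$, together with the event $\{\omega^{K+1}\le e^{c_0d}\}$. Its probability is at most $8C_{\delta/2}c_1+o(1)\le1/10$.

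Consider an outcome in $\mathrm{Avoid}_\delta$ outside this union. We have $\omega^0=w_A\le e^{-\Delta}$ and $\omega^{K+1}>e^\Delta$. Let $\tau\ge1$ be the first index with $\omega^\tau>e^{-\Delta}$. Then $\omega^\tau>e^\Delta$. This is immediate if $\tau=K+1$, and otherwise it follows because the event in (7) does not occur. The events in (6) and (8) do not occur either, so by (2),

$$
\frac{q(Y_\tau\mid Y_{<\tau})}{P(Y_\tau\mid Y_{<\tau})}=\frac{r^\tau Z^{\tau-1}}{Z^\tau}\le\frac{e^{\Delta/2}e^{\Delta/4}}{e^\Delta}=e^{-\Delta/4}.
$$

Let $E$ be the set of paths for which some $k\le K+1$ satisfies $P(y_{\le k})>0$ and

$$
q(y_k\mid y_{<k})\le e^{-\Delta/4}P(y_k\mid y_{<k}).
$$

We have shown that $P(E)\ge P(\mathrm{Avoid}_\delta)-1/10$. For each $k$ and each history, this condition has conditional $q$-probability at most $e^{-\Delta/4}$. Therefore

$$
q(E)\le(K+1)e^{-\Delta/4}\le e^{-\Delta/8}\le e^{-5cd/K}.
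$$

Finally, suppose $P(\mathrm{Avoid}_\delta)\ge1/2$. Data processing and $cd/K\ge\log d$ give

$$
D_{KL}(P\|q)\ge P(E)\log\frac1{q(E)}-\log2\ge\frac{2cd}K-\log2\ge\frac{cd}K.\qquad∎
$$

## B Proof for Deterministic Channels

### B.1 Proof of an Auxiliary Lemma

Both constructions verify (M3) through the next observation.

**Lemma B.1.** *Let $S_\ell$, for $\ell\in I\subseteq[d]$, be random variables on one probability space. Suppose that $\Pr(|S_\ell-S_{\ell'}|\le2\Delta)\le d^{-3}$ whenever $|\ell-\ell'|\ge L$. Then $\sum_{\ell\in I}\Pr(|S_\ell|\le\Delta)\le L+2$.*

*Proof.* Except with probability $1/d$, any two indices with $|S_\ell|\le\Delta$ differ by less than $L$. There are then at most $L+1$ such indices. There are always at most $d$. ∎

### B.2 Proof of Lemma 4.5

The channel partitions $[n]$ into blocks. There are at least two blocks, and at least one has two or more letters. Write $B(x)$ for the block of $x$. The set $\mathcal A_W$ consists of the uniform distributions on the blocks.

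**Construction.** Index the components by sequences of blocks $b=(b_1,\dots,b_d)$, with weights $w_b=\prod_i|b_i|/n$. For each $b$, draw the following variables independently:

- $\ell$, uniform on $I=(d/2,d]\cap\mathbb Z$;
- $N_i$, uniform on $[d]$, for each $i$;
- $z_i$, uniform on $b_i$, for each $i$.

Call position $i$ *pinned* if $N_i\le\ell$. Under $\rho_b$, each pinned position equals $z_i$, and the other positions are independent and uniform on their blocks.

We make these variables $d^3$-wise independent across $b$ by the polynomial construction of [18]. Each variable is a function of uniform digits modulo primes $p\le d$. For $z_i$, reduce a uniform residue modulo $n!$ to one modulo $|b_i|$. For each digit, choose an independent uniform polynomial of degree less than $d^3$ over the field with $p^{nd}$ elements. Evaluate it at an injective encoding of $b$, and keep one coordinate. For every outcome, the pinned positions and their letters are computed from $b$ by a circuit of polynomial size.

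**The gap.** The output of the channel is $b$, whose law is a product. The law of $X$ given $b$ is the product $\rho_b$. Hence the gap is zero.

**(M1) and (M2).** Averaging over the $z_i$ turns $\rho_b$ into the uniform law on $\prod_ib_i$. So $\mathbf E\mu=\nu$. Next, $w_b\le(1-1/n)^d$, and

$$
\log\omega_A(X)=\sum_{i\text{ pinned}}\log|A_i|.
$$

Average over the mixture and condition on the value $\ell$ of component $A$. The positions then contribute independent nonnegative amounts, each at least $\log2$ with probability at least $1/n$. Hoeffding's inequality gives (M2).

**(M3).** Fix $\pi$ with $D_W(\pi)\ge\delta$, and define

$$
\bar\pi_i(x)=\frac{\pi_i(B(x))}{|B(x)|},\qquad \kappa_i=1-\sum_x\sqrt{\pi_i(x)\bar\pi_i(x)},\qquad \gamma_i=1-\max_B\pi_i(B).
$$

Let $\kappa$ and $\gamma$ be the averages over $i$. We have $\operatorname{dist}(\pi_i,\bar\pi_i)\le\sqrt{2\kappa_i}$ and $\operatorname{dist}(\bar\pi_i,\mathcal A_W)=\gamma_i$. Therefore

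$$
\delta\le\sqrt{2\kappa}+\gamma. \tag{9}
$$

An unpinned position contributes the factor $\pi_i(b_i)$ to $\omega_b(\pi)$, and a pinned position contributes $|b_i|\pi_i(z_i)$. Weighting by these factors gives

$$
\mathbf E\sum_b\omega_b(\pi)\mathbf 1\{|\log\omega_b(\pi)|\le\Delta\}=\frac1{|I|}\sum_{\ell\in I}\Pr(|S_\ell|\le\Delta), \tag{10}
$$

where now $z_i\sim\pi_i$, the $N_i$ are uniform on $[d]$, all these variables are independent, and

$$
S_\ell=\sum_i\log\pi_i(B(z_i))+\sum_{i:\,N_i\le\ell}\log\frac{\pi_i(z_i)}{\bar\pi_i(z_i)}.
$$

Put $\kappa_0=\delta^2/(32n)$.

*Case 1: $\kappa\ge\kappa_0$.* For $L\ge1$, independence gives

$$
\mathbb E\,e^{-(S_{\ell+L}-S_\ell)/2}=\prod_i(1-\kappa_iL/d)\le e^{-\kappa_0L}.
$$

Thus $\Pr(S_{\ell+L}-S_\ell\le2\Delta)\le e^{\Delta-\kappa_0L}$. This is at most $d^{-3}$ when $L\ge4\Delta/\kappa_0$ and $\Delta\ge\log d$. By Lemma B.1, the quantity (10) is $O_\delta(\Delta/d)$.

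*Case 2: $\kappa<\kappa_0$.* We have $\sum_B\pi_i(B)^2\le1-\gamma_i$ and $\|\pi_i-\bar\pi_i\|_2^2\le8\kappa_i$. Hence

$$
\mathbb E\,e^{S_\ell}=\prod_i\Big[\sum_B\pi_i(B)^2+\frac\ell d\sum_x|B(x)|\big(\pi_i(x)-\bar\pi_i(x)\big)^2\Big]\le e^{-d(\gamma-8n\kappa)}.
$$

By (9), $\gamma\ge3\delta/4$, while $8n\kappa\le\delta/4$. So $\Pr(S_\ell\ge-\Delta)\le e^{\Delta-\delta d/2}$. If $\Delta\le\delta d/4$, then (10) is exponentially small. Otherwise it is at most $1\le4\Delta/(\delta d)$.

Both cases give (M3). ∎

## C Proof for General Channels

Here we mix many noisy random codes. Their rates are chosen so that $W$ decodes all of them at almost the same point, while beliefs far from $\mathcal A_W$ separate their thresholds.

### C.1 Proof of an Auxiliary Lemma

Let $\zeta$ equal $2$ with probability $1/3$ and $-1$ with probability $2/3$. Then $\mathbb E\zeta=0$, and $\mathbb E\zeta^k>0$ for all $k\ge2$. Let $\mathcal H$ be the set of $h\in\mathbb R^n$ with $\sum_xh(x)=0$ and $\|h\|_\infty\le1/4$. For $h\in\mathcal H$ and $p\in\mathcal P$, define

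$$
\phi_h(p)=\mathbb E\big[(1+\zeta\langle p,h\rangle)\log(1+\zeta\langle p,h\rangle)\big]=\sum_{k\ge2}\frac{(-1)^k\,\mathbb E\zeta^k}{k(k-1)}\langle p,h\rangle^k.
$$

This is a nonnegative, strictly convex function of $\langle p,h\rangle$, and it vanishes at $p=u$.

**Lemma C.1.** *For every nonempty finite $\mathcal A\subset\mathcal P$ there are $h_1,\dots,h_J\in\mathcal H$ and reals $\beta_0,\dots,\beta_J$ such that $\psi=\beta_0+\sum_j\beta_j\phi_{h_j}$ vanishes on $\mathcal A$ and satisfies $\psi(p)\ge\operatorname{dist}(p,\mathcal A)^2$ on $\mathcal P$.*

*Proof.* All derivatives in $p$ are taken within the affine hull of $\mathcal P$. Let $\mathcal S$ be the linear span of the constants and the functions $\phi_h$.

For $k\ge2$, the $k$-th difference quotients of $s\mapsto\phi_{sh}$ at zero converge in $C^2(\mathcal P)$ to a nonzero multiple of $\langle p-u,h\rangle^k$. By polarization, these powers span the homogeneous polynomials of degree $k$ in $p-u$. The $C^2$-closure of $\mathcal S$ thus contains every polynomial whose gradient vanishes at $u$.

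Let $G(p)=\prod_{p^*\in\mathcal A}\|p-p^*\|_2^2$, and set

$$
\psi_0(p)=\big(1+\langle v,p-u\rangle+\langle v,p-u\rangle^2\big)\,G(p).
$$

Here $v=-\nabla G(u)/G(u)$ if $u\notin\mathcal A$, and $v=0$ otherwise. Then $\nabla\psi_0(u)=0$. Moreover $\psi_0\ge\epsilon\operatorname{dist}(\cdot,\mathcal A)^2$ for some $\epsilon>0$, and both $\psi_0$ and its gradient vanish on $\mathcal A$.

Let $\Lambda$ map a function to its values and gradients on $\mathcal A$. Choose $s_m\in\mathcal S$ with $s_m\to\psi_0$ in $C^2$, so that $\Lambda s_m\to0$. The space $\Lambda(\mathcal S)$ has finite dimension, so there is a bounded linear right inverse $\Lambda^+:\Lambda(\mathcal S)\to\mathcal S$. The functions $\psi_m=s_m-\Lambda^+\Lambda s_m$ belong to $\mathcal S$, converge to $\psi_0$ in $C^2$, and satisfy $\Lambda\psi_m=0$.

Taylor's theorem at a nearest point of $\mathcal A$ gives $|\psi_m-\psi_0|\le o(1)\operatorname{dist}(\cdot,\mathcal A)^2$, uniformly on $\mathcal P$. For large $m$, take $\psi=2\psi_m/\epsilon$. ∎

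### C.2 Proof of Lemma 4.6

Apply Lemma C.1 to $\mathcal A_W$, and write $\phi_j=\phi_{h_j}$. By adding vectors with zero coefficients, we may assume that the $h_j$ span the zero-sum hyperplane. Then $\sum_j\phi_j$ is strictly convex on $\mathcal P$. Define

$$
R_j=\sum_y(uW)(y)\,\phi_j(\operatorname{post}_W(y)),\qquad R_j^*=\frac1n\sum_x\phi_j(e_x).
$$

Jensen's inequality gives $0\le R_j\le R_j^*$. Since $W$ is nontrivial, strict convexity gives

$$
\sum_jR_j>0,\qquad\sum_j(R_j^*-R_j)>0. \tag{11}
$$

**Construction.** Let $I=(d/(2J),d/J]\cap\mathbb Z$ and $s=3\sqrt{d\log d}$. There is one class of components for each $\ell\in I^J$. The class has total weight $|I|^{-J}$, divided equally among $\lceil|I|^{-J}e^{\ell\cdot R-s}\rceil$ components. By (11), $\ell\cdot R=\Omega(d)$. So the common weight $w_\ell$ of these components satisfies

$$
|\log w_\ell-(s-\ell\cdot R)|\le1. \tag{12}
$$

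Draw all components independently. In a component of class $\ell$, each position independently receives type $j\in[J]$ with probability $\ell_j/d$, and type $0$ otherwise. Put $h_0=0$. At a position of type $j$, set $g_{a,i}=1+\zeta h_j$, using a fresh copy of $\zeta$. Thus $g_{a,i}\in[1/2,3/2]$ and $\mathbf E\rho_a=\nu$, which proves (M1).

**(M2).** The bound on the weights follows from (11) and (12). Average over the mixture and condition on the class $\ell$ of $A$. Then $\log\omega_A(X)-\log w_\ell$ is a sum of $d$ independent bounded terms, with total mean $\ell\cdot R^*$. By (11) and (12), the mean of $\log\omega_A(X)$ is $\Omega(d)$. Hoeffding's inequality completes (M2).

**(M3).** Fix $\pi$ with $D_W(\pi)\ge\delta$, and put $v_j=\frac1d\sum_i\phi_j(\pi_i)-R_j$. Since $\psi$ vanishes on $\mathcal A_W$,

$$
\sum_{j=1}^J\beta_jv_j=\frac1d\sum_i\psi(\pi_i)\ge\delta^2.
$$

Hence some index $j_*$ has $|v_{j_*}|\ge\epsilon$, where $\epsilon=\delta^2/\sum_{j\ge1}|\beta_j|$.

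Reweight the law of $g_{a,i}$ by $\langle\pi_i,g_{a,i}\rangle$. Since $\mathbb E\zeta=0$, this does not change the probabilities of the types. Let $\xi_{i,j}$ have the reweighted law of $\log\langle\pi_i,g_{a,i}\rangle$ given type $j$. Then $|\xi_{i,j}|\le1$ and $\mathbb E\xi_{i,j}=\phi_j(\pi_i)$.

We couple the classes as follows. Choose $J$ disjoint lists of $\lfloor d/J\rfloor$ elements of $[d]$. Draw all the $\xi_{i,j}$ independently, along with independent uniform variables $N_i\in[d]$. Define

$$
S_\ell=\log w_\ell+\sum_{i=1}^d\sum_{j=1}^J\xi_{i,j}\,\mathbf 1\{N_i\text{ is among the first }\ell_j\text{ elements of list }j\}.
$$

The expectation in the definition of $\Xi$, at this $\pi$, equals $|I|^{-J}\sum_\ell\Pr(|S_\ell|\le\Delta)$.

Suppose $\ell'$ is obtained from $\ell$ by increasing coordinate $j_*$ by $L$. Apart from a constant, $S_{\ell'}-S_\ell$ is a sum of independent terms bounded by one, with total variance at most $L$. By (12), its mean is within $2$ of $Lv_{j_*}$.

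Let $\Delta\ge\log d$ and $L\ge C\Delta$, where $C=C(\epsilon)$ is large. Then $|S_{\ell'}-S_\ell|\le2\Delta$ requires a deviation of at least $\epsilon L/2$ from the mean. By Bernstein's inequality, this has probability at most $2e^{-\Omega_\epsilon(L)}\le d^{-3}$. Apply Lemma B.1 in coordinate $j_*$ with the other coordinates fixed. The expectation is at most $(C\Delta+2)/|I|$, which proves (M3).

**The gap.** Let $Y$ be the output of $W$ at all positions, and let $\pi$ be its belief. Use the prior $(uW)^{\otimes d}$. Let $\hat a$ maximize $\omega_a(\pi)$, and decode with $\rho_{\hat a}(\cdot\mid Y)$, where

$$
\rho_a(x\mid Y)=\prod_i\frac{\pi_i(x_i)\,g_{a,i}(x_i)}{\langle\pi_i,g_{a,i}\rangle}.
$$

Any two of these product measures have ratio at most $9^d$. The chain rule, equation (2) and convexity of relative entropy give

$$
D_{KL}(P\|q)\le\mathbb E_P\log Z(\pi)+(d\log9)\,P(\hat a\ne A). \tag{13}
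$$

From now on, average over the mixture as well. Write $Z(\pi)=e^S+Z'$, where $S=\log\omega_A(\pi)$. Given $A$, the other components are independent of $(\rho_A,Y)$. Hence $\mathbb E[Z'\mid A,\rho_A,Y]\le1$.

Given the class $\ell$, the variable $S-\log w_\ell$ is a sum of $d$ independent terms in $[\log\frac12,\log\frac32]$, with total mean $\ell\cdot R$. By (12), the mean of $S$ is within one of $s$. So $\mathbb E|S|\le s+O(\sqrt d)$, and Hoeffding's inequality gives $\Pr(S\le s/2)\le d^{-2}$. Since $\hat a\ne A$ implies $Z'\ge e^S$,

$$
\Pr(\hat a\ne A)\le d^{-2}+e^{-s/2}.
$$

By Jensen's inequality,

$$
\mathbb E\log Z(\pi)\le\mathbb E\log(e^S+1)\le s+O(\sqrt d).
$$

Substituting into (13) shows that the expected gap is $O(\sqrt{d\log d})$. ∎

## D Proof of the Separations

### D.1 Proof of an Auxiliary Lemma

For a channel $V$, define

$$
\operatorname{dev}(V)=\sum_y(uV)(y)\operatorname{dist}(\operatorname{post}_V(y),\mathcal A_W),
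$$

where zero columns contribute zero. This is continuous in $V$. It vanishes exactly when each column of $V$ is a multiple of a column of $W$.

**Lemma D.1.** *Suppose that $\mu_d$ satisfies Theorem 4.3(c) and that $K\le d$. In each of the following cases there is a fixed $\delta>0$ such that $P(\mathrm{Avoid}_\delta)=1-o(1)$, uniformly over the processes considered.*

*(i) The process is a masked diffusion, and $\mathcal A_W$ omits $u$ and some vertex $e_x$.*

*(ii) The process is a diffusion over a cone $\mathcal Q$ with $\delta_0=\inf_{Q'\in\mathcal Q}\operatorname{dev}(e^{Q'})>0$.*

*Proof.* (i) With probability at least $1-d^{-2}$, at least $d/(2n)$ positions carry the letter $x$. Their beliefs are always $u$ or $e_x$, whatever the planner does. Both points have positive distance from $\mathcal A_W$.

(ii) Fix the seed, if there is one, and fix $k$. By the Markov property, the belief at position $i$ is the posterior of the channel $e^{t_{k,i}Q_i}$ at $Y_{k,i}$. So there is a letter $x_i^*$ such that

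$$
\mathbb E\big[\operatorname{dist}(\pi_i,\mathcal A_W)\mid X_i=x_i^*\big]\ge\delta_0.
$$

Except with probability $d^{-2}$, the sample agrees with $x^*$ in at least $d/(2n)$ positions. Given such a sample, the distances are independent and lie in $[0,1]$, and their average has mean at least $\delta_0/(2n)$. By Hoeffding's inequality, $D_W(\pi)\ge\delta_0/(4n)$ except with exponentially small probability. Take a union bound over $k\le d$. ∎

### D.2 Proof of the Theorems

**Proof of Theorem 4.3.** For deterministic $W$, combine Lemmas 4.4 and 4.5. Otherwise, Lemma 4.6 and Markov's inequality give (a) with probability at least $1/2$. For large $d$, this event intersects the event of Lemma 4.4. ∎

**Proof of Theorem 4.1.** Let $W$ send letter 1 to letter 2 and fix all other letters. Take $\mu_d$ from Lemmas 4.4 and 4.5.

(a) We have $V=e^{TQ_\alpha}=e^{-T}\mathrm{Id}+(1-e^{-T})W$. This channel preserves blocks, so its output $Y$ determines $b$. The exact law of $X$ given $Y$ is therefore a product. Its factor is $e_{z_i}$ at a pinned position and $\operatorname{post}_V(Y_i)$ elsewhere. The circuit of Appendix B computes which factor to use.

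Take the prior $(uV)^{\otimes d}$. The law of $b$ is the same under $\mu_d$ and $\nu$. Let $\rho_{b,i}$ be the $i$-th factor of $\rho_b$, and let $u_B$ be uniform on the block $B$. The gap equals

$$
\sum_i\mathbb E\,D_{KL}\big(\rho_{b,i}V\,\|\,u_{b_i}V\big).
$$

Since $\rho_{b,i}W=u_{b_i}W$, joint convexity bounds each term by $e^{-T}\log2$.

(b) The set $\mathcal A_W$ omits $u$ and $e_1$. Lemma D.1(i) and Theorem 4.3(b) give the bound on the gap. With a deterministic planner, the path is the same function of the final sequence under $P$ and under $q$. The total variation distance between the outputs is then at least $P(E)-q(E)\ge9/10-o(1)$.

(c) As $t\to\infty$, the matrix $e^{tQ'}$ converges to a limit $V_\infty$ with $Q'V_\infty=0$. Suppose that $\inf_t\operatorname{dev}(e^{tQ'})=0$. By continuity, $\operatorname{dev}(V)=0$ for $V=V_\infty$ or for some $V=e^{tQ'}$.

The columns of $V$ are then multiples of block indicators. Every block occurs, because the rows sum to one. There are only $n-1$ blocks, so $V$ is singular and must be $V_\infty$. It follows that $Q'\mathbf 1_B=0$ for every block $B$. Thus $Q'$ has no positive rate between different blocks, contrary to the hypothesis. The infimum is therefore positive, and Lemma D.1(ii) and Theorem 4.3(b) apply. ∎

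**Proof of Theorem 4.2.** Choose $T$ with $\operatorname{tr}(TQ)=-1/10$, and let $W=e^{TQ}$. Then $\det W=e^{-1/10}$, and every diagonal entry of $W$ is at least $e^{-1/10}>1/2$. No column is constant, so $u\notin\mathcal A_W$. Since $W$ is not the identity, one of its $n$ posteriors is not a vertex. Hence $W$ is nontrivial and $\mathcal A_W$ omits a vertex.

Take $\mu_d$ from Theorem 4.3. This gives (a). Together with Lemma D.1(i), it also gives the claim about masking.

It remains to show that $\inf_{Q'\in\mathcal Q}\operatorname{dev}(e^{Q'})>0$. Otherwise there are $Q_m\in\mathcal Q$ such that $e^{Q_m}$ converges to a stochastic matrix $V$ with $\operatorname{dev}(V)=0$. Each column of $V$ is a multiple of a column of $W$. The columns of either matrix sum to the all-ones vector, and those of $W$ are linearly independent. So each column of $W$ is used with total coefficient one. As $V$ has only $n$ columns, $V=W\Pi$ for a permutation matrix $\Pi$.

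Taking determinants gives $\operatorname{tr}Q_m\to-1/10$. Rate matrices with bounded trace are bounded, so a subsequence converges to some $Q'\in\mathcal Q$, with $e^{Q'}=V$ and $\operatorname{tr}Q'=-1/10$. The diagonal entries of both $V$ and $W$ exceed $1/2$, so $\Pi$ is the identity.

Finally, $Q'$ and $TQ$ have maximum absolute row sum at most $1/5<\log2$. In this range the power series for the logarithm inverts the exponential. Thus $Q'=TQ$, which puts $Q$ in the cone $\mathcal Q$, a contradiction. Lemma D.1(ii) and Theorem 4.3(b) complete the proof. ∎

## E Limitations

The distributions are constructed to exhibit the separations, and we make no claim that natural text behaves like them. The vocabulary is fixed and the constants are not optimized. The denoiser in Theorem 4.2 decodes a random code and is not shown to be efficient.

Except for masked diffusion with a deterministic planner, the lower bounds concern the ELBO gap and the law of the whole path. They do not rule out good samples from a model with a poor ELBO. They also do not cover forward kernels that read several clean tokens at once, or reverse steps that do not factorize.

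Finally, we compare the best values that different forward processes can attain. We do not show that the alternating training algorithm of [1] finds the favourable matrix.
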